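# Sharp Sparsity and a Uniqueness Dichotomy for the Support-Constrained NPMLE in Mixture of Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the support size and the uniqueness of the nonparametric maximum likelihood estimator (NPMLE) for mixtures of linear regressions. The dimension $p$ is fixed, the noise level is known, the design is bounded and nondegenerate, and the estimator is constrained to a compact set $K$ carrying the true mixing distribution. We prove that, with probability tending to one, the NPMLE has at most $((1+o(1))\log n/\log\log n)^p$ atoms. When $K$ is a ball, this order cannot be improved: we give a matching lower bound when the covariates and the coefficients have densities that are locally bounded below.

For a ball and i.i.d. covariates, we also determine when the NPMLE is unique. If the covariates lie in the union of two complementary proper subspaces, there is a two-component model under which uniqueness fails with probability tending to one. For every other design, uniqueness holds with probability tending to one, even if the mixing distribution is not identifiable. A five-point design shows that "with probability tending to one" cannot be replaced by "almost surely".

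## 1 Introduction

In the mixture of linear regression model, we observe $(x_1,y_1),\dots,(x_n,y_n)$ with
$$y_i=x_i^\top\beta^i+\sigma N_i,\qquad \beta^i\sim G^*,\quad N_i\sim N(0,1).$$
The $\beta^i$ and $N_i$ are mutually independent and independent of the covariates $x_i\in\mathbb R^p$. We take $\sigma$ as known. With $\phi$ the standard normal density, a mixing distribution $G$ gives the conditional density
$$f_x^G(y)=\int\frac1\sigma\phi\Big(\frac{y-x^\top\beta}{\sigma}\Big)\,dG(\beta).$$
Let $\mathcal P(K)$ denote the probability measures on $K\subseteq\mathbb R^p$. An NPMLE is any
$$\hat G\in\operatorname*{argmax}_{G\in\mathcal P(K)}\ell(G),\qquad \ell(G)=\sum_{i=1}^n\log f^G_{x_i}(y_i).$$

Jiang and Guntuboyina (2021), henceforth JG, showed that this estimator recovers the conditional density at a nearly parametric rate when $K$ is a ball. They left two questions about $\hat G$ itself open.

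* **Sparsity.** Some NPMLE has at most $n$ atoms. For $p=1$ and $|x_i/x_j|\le r_0$, their Theorem 6 improves this to $O(r_0^2\log n)$. What happens for $p>1$?
* **Uniqueness.** Their Proposition 1 obtains non-uniqueness from a rank-deficient design matrix. Is full column rank enough for uniqueness?

We determine how far both results can be pushed for the constrained estimator. The worst-case number of atoms has order $(\log n/\log\log n)^p$. Full rank is not enough for uniqueness, and the right condition is that the design does not split into two linearly independent blocks.

Section 2 treats sparsity and Section 3 treats uniqueness. Section 4 lists what remains open. All proofs are in Appendix A.

## 2 Sparsity

Let $\hat S$ be the union of the supports of all NPMLEs, and put $L_n=\log n/\log\log n$. Our first result covers fixed designs, with no assumption on how the design points are distributed.

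**Theorem 1 (Upper bound).** Let $K\subseteq\{\|\beta\|\le R\}$ be compact and let $G^*\in\mathcal P(K)$. Suppose that
$$\max_i\|x_i\|\le B\qquad\text{and}\qquad \frac1n\sum_{i=1}^nx_ix_i^\top\succeq\kappa I$$
for some $\kappa>0$. For every $\varepsilon\in(0,1/2]$ and $n\ge n_0(p,B,R,\sigma,\kappa,\varepsilon)$,
$$\mathbb P\Big\{|\hat S|\le\lceil(1+\varepsilon)L_n\rceil^p\Big\}\ge1-n^{-\varepsilon/3}.$$

By conditioning, the bound holds with probability tending to one for bounded i.i.d. covariates with a nonsingular second moment matrix. The next result shows that its order is sharp.

**Theorem 2 (Lower bound).** Let $K=\{\|\beta\|\le R\}$, and let the $x_i$ be i.i.d. from a distribution $\mu$ with bounded support. Assume that:

* $\mu$ dominates a positive multiple of Lebesgue measure on a ball of $\mathbb R^p$, or on a ball of the hyperplane on which the first coordinate equals one;
* $G^*\in\mathcal P(K)$ dominates a positive multiple of Lebesgue measure on a ball.

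Then for every $\varepsilon\in(0,1)$, with probability tending to one,
$$|\operatorname{supp}\hat G|\ge\frac{(1-\varepsilon)^p}{2^p\,p!}\,L_n^p.$$

**Relation to Existing Results.** Polyanskiy and Wu (2020) discovered logarithmic sparsity for univariate Gaussian location mixtures, and JG adapted their complex-analytic proof to $p=1$. Han, Shen and Wu (2026) extended self-regularization to the constrained NPMLE for location mixtures in every dimension, using a multivariate Jensen-type bound. Jiang (2026) proved polylogarithmic sparsity for a randomly reweighted likelihood. We know of no earlier bound of this kind for regression with $p>1$. For $p=1$ and compact $K$, Theorem 1 replaces the ratio condition of JG by a second moment condition and gains a factor $\log\log n$, with a weaker probability bound.

Regression differs from the location model in that each observation carries noise in only one direction, chosen by the design. We show that a large support forces the maximized log-likelihood ratio to be strongly curved along a suitable line in the space of responses. Its slope on that line is small, so strong curvature is rare. This is related to the link between divergence and face dimension in Meyer and Woodroofe (2000). Lemma 2 below is inspired by the derivative invariance of the interpolation spaces of de Boor and Ron (1990). Theorem 2 combines the Hellinger bound of JG with the classical lower bound on the number of nodes in a cubature formula.

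## 3 Uniqueness

Call a spanning set $A\subseteq\mathbb R^p$ **decomposable** if $A\subseteq V_1\cup V_2$ for nonzero subspaces with $V_1\oplus V_2=\mathbb R^p$. Call a set **indecomposable** if it spans $\mathbb R^p$ and is not decomposable.

This is connectivity in the sense of matroids, and it is easy to check. Choose a basis in $A$, and join two basis vectors if some element of $A$ has nonzero coordinates on both. In any decomposition, $V_1$ and $V_2$ are spanned by the basis vectors that they contain. Hence $A$ is indecomposable exactly when this graph is connected.

**Theorem 3 (Dichotomy).** Let $K=\{\|\beta\|\le R\}$, and let the $x_i$ be i.i.d. from a distribution $\mu$ whose support is bounded and spans $\mathbb R^p$.

(a) If $\operatorname{supp}\mu$ is indecomposable, then $\mathbb P\{\text{the NPMLE is unique}\}\to1$, uniformly over $G^*\in\mathcal P(K)$.

(b) If $\operatorname{supp}\mu$ is decomposable, then there is a two-point $G^*\in\mathcal P(K)$ for which $\mathbb P\{\text{the NPMLE is unique}\}\to0$.

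The change-point design in the simulations of JG falls under (b), because its distinct rows are linearly independent. Their sinusoid design falls under (a), as does $x=(1,w,w^2)$ when $w$ is bounded and takes at least four values.

The last example separates uniqueness from identifiability. For a smooth bump function $\psi$, perturbing a mixing density by a multiple of $(\partial_1\partial_3-\partial_2^2)\psi$ changes none of the conditional densities. The population likelihood can therefore have infinitely many maximizers while the sample likelihood has only one.

Part (a) follows from Theorem 1 and the following finite-sample statement, which does not assume that the model is correct.

**Proposition 1.** Let $K$ be $\mathbb R^p$ or $\{\|\beta\|\le R\}$. Suppose that the design points remain indecomposable whenever at most $2p(p+1)k^2$ observations are deleted. Then, for Lebesgue almost every $y\in\mathbb R^n$, if $|\hat S|\le k$ then the NPMLE is unique.

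Indecomposability alone does not give uniqueness for almost every $y$.

**Proposition 2.** Let $\sigma=1$ and $n\ge5$, and let $K$ be $\mathbb R^3$ or $\{\|\beta\|\le R\}$ with $R\ge10$. Take the indecomposable design
$$x_1=(1,1,0),\quad x_2=(1,-1,0),\quad x_3=(1,0,1),\quad x_4=(1,0,-1),\quad x_5=\dots=x_n=(1,0,0).$$
If $y_1,\dots,y_4\in[5,6]$ and $y_5,\dots,y_n\in[-1,1]$, then the NPMLE is not unique.

If $\mu$ is uniform on these five points, with $\sigma=1$ and $R\ge10$, the probability in Theorem 3(a) is therefore strictly less than one for every $n\ge5$.

**Relation to Existing Results.** For Gaussian location mixtures, the NPMLE is always unique in dimension one (Lindsay, 1983). In higher dimensions it can fail to be unique (Soloff, Guntuboyina and Sen, 2021), but Wang (2026) proved that it is unique for almost every dataset. Proposition 2 shows that the fixed-design regression analogue of Wang's theorem is false, even for indecomposable designs. Our proof of Proposition 1 uses analytic dimension counting, as in Sontag (2002). The main step is to show that two atoms cannot have the same fitted value at a typical design point.

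## 4 Discussion

**Non-compact $K$.** Proposition 1 allows $K=\mathbb R^p$, but Theorem 1 does not. A high-probability bound $|\hat S|=o(\sqrt n)$ for the unconstrained NPMLE would extend Theorem 3(a) to that estimator.

**Other constraint sets.** Theorem 1 holds for every compact $K$. The proof of Proposition 1 uses the strict convexity of the ball, and we make no uniqueness claim for boxes.

**Constants and thin designs.** The constants in Theorems 1 and 2 differ by the factor $2^pp!$. We have also not determined the order of $|\hat S|$ for designs supported on a curve or a finite set.

## Appendix A: Proofs

By rescaling, take $\sigma=1$. The set of NPMLEs is convex, since $\ell$ is concave. We use three results of JG.

* (Their Theorem 1.) If $K$ is compact or equals $\mathbb R^p$, a finitely supported NPMLE exists.
* (Their Proposition 2.) Every NPMLE satisfies
$$D(\beta):=\frac1n\sum_{i=1}^n\frac{\phi(y_i-x_i^\top\beta)}{f^{\hat G}_{x_i}(y_i)}\le1\quad\text{on }K,\text{ with equality on }\operatorname{supp}\hat G.\tag{1}$$
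* (Their Theorem 3.) Write $H_x^2(G)=\int\big(\sqrt{f_x^G}-\sqrt{f_x^{G^*}}\big)^2dy$. For a ball $K$, $G^*\in\mathcal P(K)$ and a bounded i.i.d. design,
$$\mathbb E\int H_x^2(\hat G)\,d\mu(x)=O\big((\log n)^{p+1}/n\big).\tag{2}$$

Let $\mathrm{He}_l$ be the probabilists' Hermite polynomials, and put $\Lambda=BR$. For a finite signed measure $a$ on $K$, let $m_l^a(x)=\int(x^\top\beta)^l\,da(\beta)$. We use the standard identities
$$f_x^a=\phi\sum_{l\ge0}\frac{m_l^a(x)}{l!}\mathrm{He}_l,\qquad \int\mathrm{He}_l\,f_x^a=m_l^a(x),\qquad \mathrm{He}_l(\theta+z)=\sum_{j=0}^l\binom lj\theta^{l-j}\mathrm{He}_j(z).$$
By the last identity, $\int\mathrm{He}_l^2f_x^G\le(1+\Lambda)^{2l}\,l!$. The Cauchy–Schwarz inequality then gives
$$|m_l^{G-G^*}(x)|\le2(1+\Lambda)^l\sqrt{l!}\;H_x(G).\tag{3}$$

### A.1 Proof of Theorem 1

Throughout, $n$ is large. Constants $C$ and terms $o(1)$ are deterministic and depend only on $p,B,R,\kappa,\varepsilon$. Put
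$$L=\lceil(1+\varepsilon)L_n\rceil,\qquad\rho=\sqrt L,\qquad T=3\sqrt{\log n}.$$
Then $\rho^L=n^{(1+\varepsilon)/2+o(1)}$, whereas $\exp\{C\rho(\rho+T)\}=n^{o(1)}$.

**Coordinates.** Partition $\{\|x\|\le B\}$ into $M\le CL^{2p}$ cells of diameter at most $L^{-2}$. Call a cell heavy if it contains $x_i$ for at least $\kappa n/(2B^2M)$ indices $i$. The other cells contribute at most $\kappa/2$ in operator norm to $n^{-1}\sum x_ix_i^\top$.

We can therefore choose design points $\xi_1,\dots,\xi_p$ in heavy cells, each at distance at least $\sqrt{\kappa/2}$ from the span of the preceding ones. Let $I_c$ be the set of indices $i$ with $x_i$ in the cell of $\xi_c$. Then $|I_c|\ge n^{1-o(1)}$.

The matrix with columns $\xi_c$ has an inverse of norm at most $C$. Fix a constant $C_0\ge1+\Lambda$ that bounds the $\ell_1$ norm of the coordinates of every $x_i$ in this basis. Define seminorms
$$\|a\|_i=\sup_{l\ge0}\,(C_0\rho)^{-l}|m_l^a(x_i)|.$$
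Using (3) for $l\le L$, and the bound $2\Lambda^l$ for $l>L$, we get
$$\|G-G^*\|_i\le2H_{x_i}(G)+2\rho^{-L}\le C.\tag{4}$$

**Density ratios.** Write
$$u_i^a=\frac{f^a_{x_i}}{f^{G^*}_{x_i}}=\sum_{l\ge0}m_l^a(x_i)\,\psi_{il},\qquad\psi_{il}=\frac{\phi\,\mathrm{He}_l}{l!\,f_{x_i}^{G^*}}.$$
The function $\phi/f_{x_i}^{G^*}$ and its first two derivatives are bounded by $Ce^{\Lambda|y|}$. Apply Cauchy's estimate to $e^{zy-z^2/2}=\sum_lz^l\mathrm{He}_l(y)/l!$ on the circle $|z|=2pC_0\rho$. For $j=0,1,2$, this gives
$$|\psi_{il}^{(j)}(y)|\le(2pC_0\rho)^{-l}e^{C\rho(\rho+|y|)},\qquad|(u_i^a)^{(j)}(y)|\le2\|a\|_i\,e^{C\rho(\rho+|y|)}.\tag{5}$$
Also, $f_{x_i}^G(y)/f_{x_i}^{G^*}(y)\ge e^{-2\Lambda T-\Lambda^2}=n^{-o(1)}$ for $G\in\mathcal P(K)$ and $|y|\le T$.

The first lemma is the usual covering argument, also used by JG.

**Lemma 1.** With probability at least $1-2/n$, we have $\max_i|y_i|<T$ and every NPMLE belongs to
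$$\mathcal G=\Big\{G\in\mathcal P(K):\sum_i\|G-G^*\|_i^2<(\log n)^{p+2}\Big\}.$$

*Proof.* If the moments of $G$ and $G'$ of order at most $4L$ agree to within $n^{-2}$, then $\max_i\|G-G'\|_i\le n^{-2}$. These moments are bounded by $n$. So $\mathcal P(K)$ contains an $n^{-2}$-net of size at most $(3n^3)^{(4L+1)^p}=\exp\{o((\log n)^{p+1})\}$.

Except with probability $1/n$, we have $\max|y_i|<T$. By (5), the net point $G'$ near an NPMLE then satisfies $\ell(G')\ge\ell(G^*)-1$. For a fixed $G'$, Markov's inequality applied to the square root of the likelihood ratio bounds the probability of this by $\exp\{\frac12-\frac12\sum_iH_{x_i}^2(G')\}$. A union bound gives $\sum_iH^2_{x_i}(G')\le(\log n)^{p+1}$, except with probability $1/n$. Now apply (4). ∎

The second lemma turns a large support into a feasible perturbation with a prominent moment of order exactly $L$.

**Lemma 2.** Suppose that $G\in\mathcal P(K)$ has more than $L^p$ support points. Then there are an index $c$ and a signed measure $a$, with bounded density with respect to $G$, such that
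$$\|a\|_i\le1\ \text{ for all }i,\qquad m_L^a(x_i)\ge\rho^L/2\ \text{ for all }i\in I_c.\tag{6}$$

*Proof.* Use the coordinates $\vartheta_c=\xi_c^\top\beta$. Since $L^\infty(G)$ has dimension greater than $L^p$, there is a nonzero signed measure $a_0$ with bounded density whose moments $M_\gamma=\int\vartheta^\gamma da_0$ vanish for all $\gamma\in\{0,\dots,L-1\}^p$.

Not all moments vanish, and $|\vartheta_c|\le\Lambda<\rho$ on $K$. So $|M_\gamma|\rho^{-|\gamma|}$ has a positive maximum, attained at some $\alpha$. Necessarily $\alpha_c\ge L$ for some $c$. Define
$$da=\frac{\rho^L}{M_\alpha}\,\vartheta^{\alpha-Le_c}\,da_0.$$
Then $\int\vartheta_c^L\,da=\rho^L$. By maximality, $|\int\vartheta^\gamma da|\le\rho^{|\gamma|}$ for every $\gamma$, which gives $\|a\|_i\le1$.

For $i\in I_c$, we have $x_i^\top\beta=\vartheta_c+\delta^\top\vartheta$ with $\|\delta\|_1\le CL^{-2}$. Hence $|m_L^a(x_i)-\rho^L|\le\rho^L\{(1+CL^{-2})^L-1\}\le\rho^L/2$. ∎

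If $|\hat S|>L^p$, an average of finitely many NPMLEs is an NPMLE with more than $L^p$ support points. It therefore suffices to fix $c$ and to bound by $n^{-\varepsilon/2+o(1)}$ the probability of the event $\mathcal E_c$ that some NPMLE admits a measure $a$ as in Lemma 2 with this index.

**Step 1: a direction in the space of responses.** Write $y_i=\theta_i+(\eta_i+z_i)/\sqrt2$, where $\theta_i=x_i^\top\beta^i$ and the $\eta_i,z_i$ are independent standard normal variables. Put $v_i=0$ for $i\notin I_c$, and
$$v_i=\rho^{-L}\sum_{j=1}^L\binom Lj\theta_i^{L-j}\,2^{(j-1)/2}\,\mathrm{He}_{j-1}(\eta_i)\qquad(i\in I_c).$$
The vector $v$ is independent of $z$. For $j\le L$, Cauchy's estimate gives $|\mathrm{He}_j(\eta)|\le\rho^je^{\rho|\eta|+\rho^2/2}$. Hence
$$|v_i|\le e^{C\rho(\rho+|\eta_i|)}.\tag{7}$$

With $N_i=(\eta_i+z_i)/\sqrt2$, we have $\mathbb E[2^{j/2}\mathrm{He}_j(\eta_i)\mid N_i]=\mathrm{He}_j(N_i)$. For $i\in I_c$ and fixed $a$, Gaussian integration by parts therefore gives
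$$\mathbb E\big[v_i(u_i^a)'(y_i)\big]=\rho^{-L}\,\mathbb E\big[(\mathrm{He}_L(y_i)-\theta_i^L)\,u_i^a(y_i)\big]=\rho^{-L}m_L^a(x_i)+O\big(\rho^{-L}n^{o(1)}\|a\|_i\big).\tag{8}$$

To control the fluctuations, let $\zeta_{il}$ be $v_i\psi_{il}'(y_i)$ minus its mean. Let $Z_l$ be the length of the orthogonal projection of $(\zeta_{il})_{i\le n}$ onto
$$\{(q(x_i))_{i\le n}:q\text{ a homogeneous polynomial of degree }l\}.$$
This space has dimension at most $p^l$. By independence, (5) and (7), we have $\mathbb EZ_l\le p^{l/2}(2pC_0\rho)^{-l}n^{o(1)}$. Thus $Z=\sum_l(C_0\rho)^lZ_l$ satisfies $\mathbb EZ\le n^{o(1)}$. The Cauchy–Schwarz inequality and (8) give, simultaneously for all $a$,
$$\Big|\sum_iv_i(u_i^a)'(y_i)-\rho^{-L}\sum_{i\in I_c}m_L^a(x_i)\Big|\le(Z+1)\Big(\sum_i\|a\|_i^2\Big)^{1/2}.\tag{9}$$

Let $\mathcal A$ be the event that the conclusion of Lemma 1 holds and
$$\max_i|\eta_i|\le T,\qquad|z^\top v|\le T\|v\|,\qquad Z\le n^{1/4}.$$
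Its complement has probability at most $n^{-1/4+o(1)}$.

**Step 2: the slope is small.** For $G\in\mathcal G$, put $g_i^G=\log(1+u_i^{G-G^*})$. On $[-T,T]$, (4) and (5) give
$$|(g_i^G)'-(u_i^{G-G^*})'|\le n^{o(1)}\|G-G^*\|_i^2,\qquad|(g_i^G)''|\le n^{o(1)}\|G-G^*\|_i.\tag{10}$$
Since $|m_L^{G-G^*}|\le2\Lambda^L$ and $\varepsilon\le1/2$, it follows from (9) that, on $\mathcal A$,
$$\sup_{G\in\mathcal G}\Big|\sum_iv_i(g_i^G)'(y_i)\Big|\le2n(\Lambda/\rho)^L+n^{1/4+o(1)}\le n^{(1-\varepsilon)/2+o(1)}.\tag{11}$$

**Step 3: a perturbation that responds strongly to $v$.** On $\mathcal A\cap\mathcal E_c$, take the corresponding $\hat G$ and $a$. For all small $|s|$, the measure $G_s=\hat G+s(a-a(K)\hat G)$ belongs to $\mathcal G$. Moreover,
$$g_i^{G_s}=g_i^{\hat G}+\log(1+sw_i),\qquad w_i=\frac{u_i^a}{1+u_i^{\hat G-G^*}}-a(K).$$
Optimality of $\hat G$ gives $\sum_iw_i(y_i)=0$. On $[-T,T]$, we have $|w_i|+|w_i'|\le n^{o(1)}$ and $|w_i'-(u_i^a)'|\le n^{o(1)}\|\hat G-G^*\|_i$. By (6) and (9),
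$$P:=\sum_iv_iw_i'(y_i)\ge\frac{|I_c|}2-2n^{3/4}-n^{1/2+o(1)}\ge n^{1-o(1)},\qquad Q:=\sum_iw_i(y_i)^2\le n^{1+o(1)}.\tag{12}$$
By the Cauchy–Schwarz inequality, the lower bound on $P$ also gives $\|v\|\ge n^{1/2-o(1)}$.

**Step 4: large curvature is rare.** We may assume that $v\ne0$ and $\max|\eta_i|\le T$. Write
$$y=y^0+\tau v,\qquad\tau=\frac{z^\top v}{\sqrt2\,\|v\|^2},$$
and condition on $(\theta,\eta,y^0)$. Then $\tau$ is Gaussian, with density at most $\|v\|\le n^{1/2+o(1)}$.

On the open interval where $\max_i|y_i^0+tv_i|<T$, define
$$\Psi(t)=\sup_{G\in\mathcal G}\sum_ig_i^G(y_i^0+tv_i)+\frac{A t^2}{2}.$$
By (7) and (10), we can choose $A=n^{1/2+o(1)}$ so that the expression for each $G$, including the quadratic term, is convex. So $\Psi$ is convex.

Call $t_0$ bad if $\mathcal A\cap\mathcal E_c$ occurs when $\tau=t_0$. By Step 3, a bad $t_0$ satisfies $|t_0|\le T/\|v\|\le n^{-1/2+o(1)}$. The supremum at $t_0$ is attained by $\hat G$.

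Substitute $G=G_{\lambda(t-t_0)}$, with $\lambda=P/(Q+n)$. This gives a smooth local minorant of $\Psi$ that touches it at $t_0$. By (11), its first derivative at $t_0$ is bounded in absolute value by $b=n^{(1-\varepsilon)/2+o(1)}$. By (12), its second derivative there is at least
$$2\lambda P-\lambda^2Q\ge\frac{P^2}{Q+n}\ge h,\qquad h=n^{1-o(1)}.$$

A convex function is twice differentiable almost everywhere. At almost every bad point, we therefore have $|\Psi'|\le b$ and $\Psi''\ge h$. Since $\Psi'$ is nondecreasing, the integral of $\Psi''$ over $\{|\Psi'|\le b\}$ is at most $2b$. So the bad points have Lebesgue measure at most $2b/h$, and
$$\mathbb P(\mathcal A\cap\mathcal E_c)\le n^{1/2+o(1)}\cdot\frac{2b}h=n^{-\varepsilon/2+o(1)}.$$
Adding the probability of the complement of $\mathcal A$ and summing over $c$ proves the theorem. ∎

### A.2 Proof of Theorem 2

Expansion in Legendre polynomials gives a standard fact: for a polynomial of degree at most $j$, the $\ell_1$ norm of the coefficients is at most $C^{j+1}$ times the $L^2$ norm on any fixed cube.

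Let $l=\lfloor(1-\varepsilon)L_n/2\rfloor$. By (2) and (3), with probability tending to one,
$$\max_{j\le2l}\|m_j^{\hat G-G^*}\|_{L^2(\mu)}\le n^{-\varepsilon/2+o(1)}.$$
Apply the fact above, setting the first variable equal to one in the hyperplane case. This substitution preserves the coefficients of a homogeneous polynomial. The coefficients of $m_j^{\hat G-G^*}$ are moments of $\hat G-G^*$ multiplied by multinomial coefficients. Hence all moments of $\hat G-G^*$ of order at most $2l$ are bounded by $n^{-\varepsilon/2+o(1)}$.

Suppose that $\hat G$ has fewer than $\binom{l+p}p$ support points. Then some polynomial $q$ of degree at most $l$, with coefficients of $\ell_1$ norm one, vanishes on all of them. It follows that
$$n^{-o(1)}=C^{-l-1}\le\int q^2\,dG^*=\int q^2\,d(G^*-\hat G)\le n^{-\varepsilon/2+o(1)},$$
which is impossible for large $n$. Finally, $\binom{l+p}p\ge(l+1)^p/p!$. ∎

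### A.3 Proof of Proposition 1

**Lemma 3.** Let $\Omega\subseteq\mathbb R^q$ be open, and let $F_1,\dots,F_n$ be real analytic on $\Omega\times\mathbb R$. For almost every $y\in\mathbb R^n$, the following holds for every $\omega\in\Omega$: at most $q$ indices $i$ satisfy both $F_i(\omega,y_i)=0$ and $F_i(\omega,\cdot)\not\equiv0$.

*Proof.* Let $I$ be a set of $q+1$ such indices. For each $i\in I$ there is an integer $o_i\ge0$ with $\partial_y^{o_i}F_i(\omega,y_i)=0\ne\partial_y^{o_i+1}F_i(\omega,y_i)$. For fixed $I$ and $(o_i)$, these conditions define a $q$-dimensional submanifold of $\Omega\times\mathbb R^I$. Its projection to $\mathbb R^I$ is null, and there are countably many choices. ∎

The hypothesis is inherited by smaller $k$, so we may suppose that $\hat S=\{\beta_1,\dots,\beta_k\}$. Put $d=k(p+1)$ and $E_{ij}=\phi(y_i-x_i^\top\beta_j)$. By averaging, some NPMLE has weights $\pi_j>0$ for all $j$. Put $f=E\pi$. All NPMLEs share this fitted vector by strict concavity, so it suffices to show that $E$ has full column rank.

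**Step 1: removing exceptional rows.** Row $i$ partitions $\{1,\dots,k\}$ into classes according to the value of $x_i^\top\beta_j$. Say that $m=(m_1,\dots,m_k)\in(\mathbb R^p)^k$ is *visible* in row $i$ if $\sum_{j\in\mathcal C}x_i^\top m_j\ne0$ for some class $\mathcal C$ of that row.

As long as some $m$ is visible in at least one but at most $2d$ of the remaining rows, delete those rows. Each round strictly enlarges the subspace of vectors that are visible in no remaining row. There are thus at most $kp$ rounds, and at most $2p(p+1)k^2$ rows are deleted.

The set $\mathcal B$ of remaining rows is indecomposable. Every $m$ is visible either in none of them or in more than $2d$ of them. Define three subspaces of $(\mathbb R^p)^k$:

* $\mathcal N$ consists of the $m$ that are visible in no row of $\mathcal B$.
* $\mathcal R$ consists of the $m$ for which $x_i^\top m_j$ is constant on each class of each row $i\in\mathcal B$.
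* $\mathcal T=\prod_j\mathcal T_j$, where $\mathcal T_j=\beta_j^\perp$ if $\beta_j$ is on the boundary of $K$, and $\mathcal T_j=\mathbb R^p$ otherwise.

Since $\mathcal B$ spans $\mathbb R^p$, we have $\mathcal R\cap\mathcal N=\{0\}$.

**Step 2: a dimension count.** We claim that, outside a null set of $y$,
$$\mathcal T=(\mathcal T\cap\mathcal R)\oplus(\mathcal T\cap\mathcal N).\tag{13}$$
Let $r=\dim(\mathcal T\cap\mathcal R)$. If (13) fails, then $\mathcal T\cap\mathcal N$ has codimension at least $r+1$ in $\mathcal T$. We make three choices, each from a countable family.

*Positions.* The point $\boldsymbol\beta=(\beta_j)$ lies in $\mathcal R$. Among the active constraints $\|\beta_j\|^2=R^2$, keep a maximal subfamily whose differentials at $\boldsymbol\beta$ are independent on $\mathcal R$. The points of $\mathcal R$ where this subfamily holds with independent differentials form an $r$-dimensional manifold $\mathcal M$ containing $\boldsymbol\beta$.

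*Weights.* Let $J$ index a basis among the columns of $E$. Perturb $\pi$, keeping it positive and keeping $E\pi=f$, so that $\pi_j$ is rational for $j\notin J$. Regard these rational weights as fixed.

*Directions.* Let $\Pi_{\boldsymbol\beta}$ replace $m_j$ by $m_j-\beta_j\beta_j^\top m_j/R^2$ at each boundary index $j$. This map is polynomial in $\boldsymbol\beta$, and at our point it is the projection onto $\mathcal T$. Choose rational vectors $m^1,\dots,m^{r+1}$ whose projections are independent modulo $\mathcal N$.

Now regard $E$ and $f=E\pi$ as functions of $(\boldsymbol\beta,\pi_J,y)\in\mathcal M\times(0,\infty)^J\times\mathbb R^n$. By (1), our point solves the $|J|+r+1$ equations
$$\sum_i\frac{E_{ij}}{f_i}=n\quad(j\in J),\qquad\sum_{i,j}\frac{(\Pi_{\boldsymbol\beta}m^l)_j^\top\nabla_{\beta_j}E_{ij}}{f_i}=0\quad(1\le l\le r+1).$$
The solutions at which these equations have independent differentials form a manifold of dimension $n-1$. Its projection to $\mathbb R^n$ is null, and we discard the countably many null sets that arise in this way.

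It remains to show that the differentials are independent at our point, outside one more null set. A linear combination of the left sides has the form $\sum_is_i(y_i)$, where
$$s_i(t)=\frac{\sum_j\{a_j+(t-x_i^\top\beta_j)\,x_i^\top m_j\}\,\phi(t-x_i^\top\beta_j)}{\sum_j\pi_j\,\phi(t-x_i^\top\beta_j)}.$$
Here $a$ is supported on $J$, and $m$ is a combination of the $\Pi_{\boldsymbol\beta}m^l$. Suppose that its differential vanishes. Then $s_i'(y_i)=0$ for all $i$.

If $m\ne0$, then $m$ is visible in more than $2d$ rows. In each of them $s_i$ is nonconstant, because the functions $e^{\theta t}$ and $te^{\theta t}$, for distinct $\theta$, are linearly independent. Lemma 3, applied to $s_i'$ with the $2d$ parameters $(\boldsymbol\beta,\pi,a,m)$, rules this out.

So $m=0$. Differentiating in $\pi_J$ in the direction $a$ gives $\sum_i(Ea)_i^2/f_i^2=0$, whence $a=0$. This proves (13).

**Step 3: the remaining rows separate the atoms.** Fix $j\ne j'$. Let $V_1$ be the span of the rows of $\mathcal B$ that are orthogonal to $\beta_j-\beta_{j'}$, and let $V_2$ be the span of the other rows of $\mathcal B$. Then $V_1+V_2=\mathbb R^p$ and $V_2\ne\{0\}$.

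For $v\in\mathcal T_j$, let $m$ equal $v$ in position $j$ and zero elsewhere. Decompose $m$ by (13), and let $U(v)$ be entry $j'$ of its component in $\mathcal R$. The map $U$ is linear. For $i\in\mathcal B$, summing over the class $\mathcal C$ that contains $j'$ gives
$$|\mathcal C|\;x_i^\top U(v)=x_i^\top v\cdot\mathbf 1\{x_i^\top\beta_j=x_i^\top\beta_{j'}\}.$$
Hence $U$ takes values in $V_2^\perp$, and its kernel is contained in $\mathcal T_j\cap V_1^\perp$.

We also have $\mathcal T_j+V_1^\perp=\mathbb R^p$. This is clear for an interior atom. For a boundary atom, $\beta_j-\beta_{j'}$ lies in $V_1^\perp$, and it does not lie in $\mathcal T_j$ because $\beta_j^\top(\beta_j-\beta_{j'})>0$. Therefore
$$p-\dim V_2\ge\operatorname{rank}U\ge\dim\mathcal T_j-\dim(\mathcal T_j\cap V_1^\perp)=\dim V_1.$$
Thus $V_1\oplus V_2=\mathbb R^p$, and indecomposability forces $V_1=\{0\}$. So in every nonzero row of $\mathcal B$, the numbers $x_i^\top\beta_1,\dots,x_i^\top\beta_k$ are distinct.

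**Step 4: full column rank.** Some $m$ is visible in $\mathcal B$, so $\mathcal B$ has more than $2d$ nonzero rows. Suppose that $E\nu=0$ with $\nu\ne0$. In each of these rows, the function $t\mapsto\sum_j\nu_j\phi(t-x_i^\top\beta_j)$ vanishes at $y_i$, and by Step 3 it is not identically zero. Lemma 3, with the $d$ parameters $(\boldsymbol\beta,\nu)$, excludes this for almost every $y$. ∎

### A.4 Proof of Theorem 3

(a) By the graph criterion of Section 3, $\operatorname{supp}\mu$ contains a basis and at most $p-1$ further points that together form an indecomposable set. This property survives small perturbations of the points. So $2p-1$ independent draws from $\mu$ are indecomposable with positive probability.

Split the sample into blocks of size $2p-1$. With probability tending to one, at least $c_\mu n$ blocks are indecomposable, for some $c_\mu>0$. Deleting fewer than $c_\mu n$ observations leaves one such block intact, so the remaining design is indecomposable.

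Proposition 1 thus applies with $k=\lceil3L_n/2\rceil^p$. Theorem 1 gives $|\hat S|\le k$ with probability tending to one, uniformly in $G^*$. Given the design, $y$ has a Lebesgue density, so the exceptional null set has probability zero.

(b) Let $\operatorname{supp}\mu\subseteq V_1\cup V_2$ be a decomposition, and choose a basis $\xi_1,\dots,\xi_p$ in $\operatorname{supp}\mu$. Split the coordinates $\vartheta_c=\xi_c^\top\beta$ into two nonempty blocks $(\vartheta',\vartheta'')$, according to whether $\xi_c$ lies in $V_1$ or $V_2$. The likelihood depends on $G$ only through the marginal laws of $\vartheta'$ and $\vartheta''$.

Choose $\delta>0$ so that the box $O=\{\max_c|\vartheta_c|<2\delta\}$ lies in $K$. Let $G^*$ put mass $1/2$ on each of $\vartheta=0$ and $\vartheta=(\delta,\dots,\delta)$.

Suppose that $\int H_x^2(G)\,d\mu=0$. By continuity, $f^G_{\xi_c}=f^{G^*}_{\xi_c}$ for every $c$. Since Gaussian convolution is injective, each $\vartheta_c$ is then uniform on $\{0,\delta\}$ under $G$. Compactness of $\mathcal P(K)$ and (2) now show that the law of each $\vartheta_c$ under $\hat G$ converges weakly, in probability, to this uniform law.

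Consequently, with probability tending to one, $\hat G$ is discrete by Theorem 1, and neither $\vartheta'$ nor $\vartheta''$ is constant over its atoms in $O$. Two of these atoms, say $(a',a'')$ and $(b',b'')$, must then differ in both blocks. Move a small equal mass from them to $(a',b'')$ and $(b',a'')$, which also lie in $O$. Both marginals are unchanged, so this is a second NPMLE. ∎

### A.5 Proof of Proposition 2

First take $K=\mathbb R^3$. Write $\beta=(b_0,b_1,b_2)$ and $r_i=y_i-x_i^\top\beta$.

By (1), every support point of an NPMLE is a critical point of $D$. It is therefore a weighted least squares solution with positive weights. By Cramer's rule and the Cauchy–Binet formula, such a solution is a convex combination of the exact fits through three linearly independent rows. For the given responses, these fits have norm at most $\sqrt{99}<10$. So the NPMLEs are the same for all the sets $K$ in the statement.

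Let $\hat G$ be a finitely supported NPMLE. The inequality $D(0)\le1$ gives an index $i\ge5$ with
$$f_{x_i}^{\hat G}(y_i)\ge\frac{n-4}n\,\phi(y_i)\ge\frac{\phi(1)}5.$$
Some atom $\beta$ therefore has $(y_i-b_0)^2\le1+2\log5$, so that $b_0<3.1$. At this atom, $r_1+r_2=y_1+y_2-2b_0>2$.

If $r_1=r_2$, then both exceed one, and $\phi''(r_1)=\phi''(r_2)>0$. This gives $\partial^2D/\partial b_1^2>0$ at a maximum of $D$, which is impossible. Hence $r_1\ne r_2$, and likewise $r_3\ne r_4$.

Consider the reflections $\tau:b_1\mapsto y_1-y_2-b_1$ and $\tau':b_2\mapsto y_3-y_4-b_2$. The first exchanges $r_1$ and $r_2$, the second exchanges $r_3$ and $r_4$, and each fixes all other residuals. Both preserve $\ell$.

If $\hat G$ were unique, it would be invariant under both reflections. It would then charge the four distinct points $\beta,\tau\beta,\tau'\beta,\tau\tau'\beta$. No design point involves both $b_1$ and $b_2$, so the signed measure
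$$\nu=\delta_\beta-\delta_{\tau\beta}-\delta_{\tau'\beta}+\delta_{\tau\tau'\beta}$$
satisfies $f_{x_i}^\nu=0$ for every $i$. For small $s\ne0$, the measure $\hat G+s\nu$ is then a second NPMLE, a contradiction. ∎
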